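# Adaptivity of Random Fourier Features in Classification: As Few Features as Support Vectors

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many random Fourier features a linear classifier needs in order to match a classifier whose features are fitted to the data. In any fixed dimension, we show that one data-independent draw of $\tilde O(N)$ features reproduces every kernel machine with $N$ support vectors, simultaneously for all Gaussian, Laplace and Matérn kernels and all bandwidths. The same draw reproduces every dyadic decision tree with $N$ polynomial leaves. The overhead is polylogarithmic in the input resolution and the inverse margin. The reason is that all these functions are close to *quotients* of two random feature models, and a classifier needs only the numerator. As an application, for a piecewise $\beta$-smooth decision boundary of dimension $\rho$, plain sampling attains the minimax rate $n^{-\beta/(\beta+\rho)}$ with $n^{\rho/(\beta+\rho)}$ features, both up to logarithms. This holds for the support vector machine and logistic regression when labels are noiseless, and for the ramp loss under Massart noise. No label-independent feature map does better, and leverage score sampling can need polynomially more features.

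## 1 Introduction

A kernel classifier is a weighted sum of kernel functions centred at training points. It is adaptive: the support vectors gather near the decision boundary, and the bandwidth is tuned to the problem. Random Fourier features (RFFs; Rahimi and Recht, 2007) replace these functions by $s$ sinusoids drawn before any data are seen. Training becomes a linear problem, but the adaptivity appears to be lost. This is the usual argument for preferring data-dependent features (Yang et al., 2012).

The theory of RFF classification asks how large $s$ must be. Rahimi and Recht (2008) use order $n$ features for the rate $n^{-1/2}$. Bach (2017), Sun et al. (2018) and Li et al. (2021) reduce the count to roughly the effective degrees of freedom $d(\lambda)$ by sampling from leverage scores, which depend on the data. Our starting point is Li (2021), who asks whether plain sampling can also give savings, and what the exact trade-off is under regularity and low noise. For a source condition of order $r\in[1/2,1]$, that paper states plain-sampling counts of about $n^{1/(2r)}$ for the rate $n^{-1/2}$, and $n^{1/r}\ge n$ for fast rates. We do not use these bounds.

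All of these analyses approximate a real-valued function by an element of the span of the features. Such an argument cannot improve on the best linear space of dimension $s$. A classifier, however, is unchanged when its score is multiplied by a positive function. We show that this freedom restores the lost adaptivity. Our contributions are as follows.

- Theorem 1 shows that every kernel machine with $N$ centres, and every piecewise polynomial on $N$ dyadic cubes, is uniformly close to a quotient $A/B$ with $B>0$. Both $A$ and $B$ lie in the span of the same $\tilde O(N)$ plain RFFs, drawn from one fixed rough kernel.
- Theorems 2 and 3 give learning guarantees. For example, if some kernel machine with $N$ support vectors separates the sample, then the linear support vector machine (SVM) on these features has risk $\tilde O(N/n)$. It need not know that machine's kernel or bandwidth.
- Corollary 1 and Theorem 4 determine, up to logarithms, the number of features needed to learn a piecewise smooth boundary at the minimax rate. Table 1 compares it with the cost of features designed for regression.

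## 2 Background

### 2.1 Classification with Kernels and Trees

Let $(x_i,y_i)_{i=1}^n$, $n\ge2$, be independent draws from a distribution $P$ on $\mathcal X\times\{-1,1\}$, where $\mathcal X=[0,1)^d$. The marginal $P_x$ is arbitrary.

A dyadic cube of depth $j$ is a set $2^{-j}(k+[0,1)^d)\subseteq\mathcal X$ with $k\in\mathbb Z^d$. Inputs are read with $J\ge1$ bits per coordinate. That is, $x$ is replaced by the centre $\bar x$ of its dyadic cube of depth $J$. Let $\mathcal X_J$ be the set of these centres. The risk of a score $f$ is
$$\mathcal R(f)=P\big(y\neq\operatorname{sign}f(\bar x)\big),\qquad \operatorname{sign}0=1 .$$
We write $c^*$ for a Bayes classifier of the unrounded problem and $\mathcal R^*$ for its risk.

We compete with two adaptive families.

**Kernel machines.** The class $\mathcal K(N)$ consists of all functions
$$g(x)=\sum_{k=1}^N\alpha_k\,\psi_k(\|x-z_k\|^2),\qquad \sum_k|\alpha_k|\le1,\qquad \psi_k(u)=\int_{[0,\infty)}e^{-tu}\,d\mu_k(t),$$
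where $z_k\in\mathbb R^d$ and each $\mu_k$ is a probability measure. This covers constants and the Gaussian, Laplace, Matérn and rational quadratic kernels at every bandwidth. The kernel may differ from one centre to the next. After rescaling, SVMs with $N$ support vectors, Nyström models with $N$ landmarks and radial basis networks with $N$ units all have this form.

**Trees.** The class $\mathcal G(N,\ell)$ consists of all $g:\mathcal X\to[-1,1]$ for which $\mathcal X$ can be partitioned into at most $N$ dyadic cubes of depth at most $J$, on each of which $g$ is a polynomial of degree at most $\ell$ in each variable. We call these cubes the *cells* of $g$.

Put $\mathcal F(N,\ell)=\mathcal K(N)\cup\mathcal G(N,\ell)$. We say that $g$ makes a *margin error* at $(x,y)$ if $y\,g(\bar x)\le2^{1-\ell}$, and we write $\mathcal R_\ell(g)$ for the probability of this event.

### 2.2 Random Fourier Features

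Let $p$ be a symmetric probability density on $\mathcal V=\mathbb R^d$, or a symmetric probability mass function on $\mathcal V=\mathbb Z^d$. It is the spectral measure of a shift-invariant kernel, which is periodic in the second case. *Plain RFF* draws $v_1,\dots,v_s$ independently from $p$ and forms
$$\phi_s(x)=\big(\cos v_i^\top x,\ \sin v_i^\top x\big)_{i\le s},\qquad \tilde{\mathcal H}=\{w^\top\phi_s:w\in\mathbb R^{2s}\}.$$
For $f\in\tilde{\mathcal H}$, let $\|f\|_*$ be the least Euclidean norm of a coefficient vector of $f$. The estimator is
$$\tilde f^\lambda\in\operatorname*{arg\,min}_{f\in\tilde{\mathcal H}}\ \frac1n\sum_{i=1}^n l\big(y_if(\bar x_i)\big)+\lambda\|f\|_*^2. \tag{1}$$
We consider three Lipschitz losses: hinge $l(t)=(1-t)_+$, logistic $l(t)=\log_2(1+e^{-t})$, and ramp $l(t)=\min\{1,(1-t)_+\}$.

### 2.3 Leverage Score Sampling

Let $L$ be the integral operator of the kernel on $L_2(P_x)$, let $d(\lambda)=\operatorname{Tr}[L(L+\lambda I)^{-1}]$, and let $e_v(x)=e^{iv^\top x}$. *Leverage weighted RFF* (Bach, 2017) draws $s\ge d(\lambda)$ frequencies from
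$$q^*(v)=\frac{p(v)\,\langle e_v,(L+\lambda I)^{-1}e_v\rangle}{d(\lambda)}\le\frac{p(v)}{\lambda\,d(\lambda)}. \tag{2}$$
We use this scheme only for comparison.

## 3 Main Results

We first state the representation theorem, then derive learning rates, and finally show that the feature counts are optimal. Constants $C,c>0$ depend only on $d$ and on the constants in the assumptions in force. Proofs are in the appendix.

### 3.1 Reproducing Adaptive Classifiers

We need one assumption, and it concerns only the sampling distribution.

**A.1** There is $c_0>0$ such that $p(v)\ge c_0(2+\|v\|)^{-d}\log^{-2}(2+\|v\|)$ for all $v\in\mathcal V$.

The right side is integrable, so we may take $p$ proportional to it. This is a single distribution with no bandwidth or smoothness parameter to tune.

**Theorem 1.** *Assume A.1. Let $N\ge1$ and $\ell\ge\max\{J,2\}$ be integers, let $\delta\in(0,1)$, and suppose*
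$$s\ge C\,N\,\ell^{8d+7}\log(\ell/\delta). \tag{3}$$
*With probability at least $1-\delta$, the following holds simultaneously for all $g\in\mathcal F(N,\ell)$. There are $A,B\in\tilde{\mathcal H}$ with $\|A\|_*,\|B\|_*\le2^{C\ell^4}$ such that*
$$B(x)\ge1\quad\text{and}\quad\Big|\frac{A(x)}{B(x)}-g(x)\Big|\le2^{-\ell}\qquad\text{for every }x\in\mathcal X_J .$$
*In particular, the linear classifier $\operatorname{sign}A$ equals $\operatorname{sign}g$ at every $x\in\mathcal X_J$ with $|g(x)|>2^{-\ell}$.*

Taking $\ell=O(\log n)$ covers every polynomially small resolution and margin. Three aspects of the statement are forced, whatever feature map is used.

*Linear growth in $N$ is necessary.* Trees with $N$ cells shatter order $N$ points when $N\le2^{dJ}$. The signs of a linear space shatter at most as many points as its dimension.

*The denominator is necessary.* Narrow Gaussians in $\mathcal K(1)$ approach the indicators of the $2^{dJ}$ grid points. Approximating all of them to accuracy $2^{-\ell}$ from one linear space gives a matrix that is entrywise close to the identity. The inequality $\operatorname{rank}\ge\operatorname{Tr}^2/\|\cdot\|_F^2$ then forces dimension at least $c\min\{2^{dJ},4^\ell\}$. This is exponential in the precision, whereas (3) is polynomial.

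*A factor exponential in $d$ is necessary.* On $\mathcal X_1=\{1/4,3/4\}^d$, fix $S\subseteq\{1,\dots,d\}$, and put $z_i=1/4$ for $i\in S$ and $z_i=1/2$ otherwise. Then $4\|x-z\|^2$ equals $\#\{i\in S:x_i=3/4\}$ plus a constant. By Lagrange interpolation, the Gaussians $2^{-4k\|x-z\|^2}$, $0\le k\le d$, represent the parity of this count with coefficients $2^{O(d^2)}$. Thus $\mathcal K(d+1)$ contains all parities with margin $2^{-O(d^2)}$. Representing their signs requires dimension $2^{d/2}$ (Forster, 2002).

The proof of Theorem 1 proceeds by scales. At scale $2^{-j}$, the function $g$ is still unresolved on at most about $N$ cubes. Using $\tilde O(N)$ random frequencies of size about $2^j$, we can match a prescribed band-limited function on those cubes to very high accuracy, at the price of large errors elsewhere. In regression those errors would be fatal. In a quotient we can give each scale a much smaller weight than the previous one. The errors then occur only where a coarser scale already dominates both $A$ and $B$.

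#### 3.1.1 Comparison with Existing Results

Random projection preserves a margin $\gamma$ with $\tilde O(\gamma^{-2})$ features (Balcan et al., 2006). Our count is polylogarithmic in $1/\gamma$ and depends instead on the number of centres. Ming and Yu (2026) show that one draw of RFFs approximates a whole Sobolev ball, at the rate of linear approximation. Theorem 1 reaches the rates of adaptive approximation.

The closest classical results are those of Newman (1964) and DeVore and Yu (1986), who convert piecewise polynomials into rational functions. The new point is that all numerators and denominators come from one linear space of nearly minimal dimension, and that independent Fourier features provide such a space.

Several tools are borrowed. We use Newman's polynomial, and its application to Boolean combinations of signs by Beigel et al. (1995). We use restricted isometries of random Fourier matrices (Rudelson and Vershynin, 2008), with a residual iteration modelled on dual certificates (Candès and Tao, 2005; Gross, 2011). Densities like that in A.1 appear in compressive imaging (Krahmer and Ward, 2014). The geometric weights follow the standard encoding of a decision list as a halfspace. The local expansion of kernel sums follows the fast multipole method (Greengard and Rokhlin, 1987).

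### 3.2 Learning Rates

Throughout this subsection, $\ell\ge\max\{J,2,\log_2n\}$, the number of features satisfies (3), and $0<\lambda\le2^{-C\ell^4}$, with $C$ sufficiently large in both conditions. Put
$$\gamma_n=\frac{s\log n+\log(1/\delta)}{n}.$$

**Theorem 2.** *Assume A.1 and use the hinge or logistic loss in (1). With probability at least $1-\delta$ the following implication holds. If some $g\in\mathcal F(N,\ell)$ makes at most $N$ margin errors on the sample, and no two training points with the same $\bar x$ have different labels, then $\tilde f^\lambda$ classifies the whole sample correctly and*
$$\mathcal R(\tilde f^\lambda)\le C\gamma_n .$$

The function $g$ may depend on the sample. So, up to logarithms, the linear SVM inherits the support vector bound $N/n$ (Vapnik, 1995) of the best kernel and bandwidth in hindsight. Knowledge of $N$ is not needed either. One may add features until the sample becomes linearly separable and return any separator (Appendix E).

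For noisy labels we use the usual variance condition.

**A.2** There are $G\ge1$ and $\theta\in[0,1]$ such that every classifier $c$ satisfies $P_x(c\ne c^*)\le G\,\big(P(y\ne c(x))-\mathcal R^*\big)^\theta$.

This always holds with $\theta=0$. Massart's condition $|\mathbb E[y\mid x]|\ge1/G$ gives $\theta=1$.

**Theorem 3.** *Assume A.1 and A.2 and use the ramp loss in (1). With probability at least $1-\delta$,*
$$\mathcal R(\tilde f^\lambda)-\mathcal R^*\le3\inf_{g\in\mathcal F(N,\ell)}\big(\mathcal R_\ell(g)-\mathcal R^*\big)+C\gamma_n^{1/(2-\theta)} .$$

### 3.3 Optimal Number of Features

We now place the regularity condition on the decision boundary. Let $\beta\ge1$ and $\rho>0$.

**A.3** We have $c^*=\Gamma(\operatorname{sign}f_1,\dots,\operatorname{sign}f_m)$ for some $\Gamma:\{\pm1\}^m\to\{\pm1\}$ and functions $f_k$ with Hölder norm $\|f_k\|_{C^\beta}\le R$. For all $t>0$, $P_x(|f_k|\le t)\le Rt$. For all $j$, at most $R2^{\rho j}$ dyadic cubes of depth $j$ both have positive $P_x$-mass and contain a zero of some $f_k$.

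With $m=1$ and $\rho=d-1$, this includes the boundary fragments of Korostelev and Tsybakov (1993) and Mammen and Tsybakov (1999) under a bounded density. Larger $m$ allows corners, and smaller $\rho$ allows data on a manifold.

**Corollary 1.** *Assume A.1 and A.3. Take*
$$J=\lceil2\log_2n\rceil,\qquad s=\big\lceil n^{\rho/(\beta+\rho)}(\log n)^{16d+16}\big\rceil,\qquad\lambda=\exp(-\log^9n).$$
*Suppose that either (a) $y=c^*(x)$ almost surely and the loss is hinge or logistic, or (b) A.2 holds with $\theta=1$ and the loss is the ramp. Then for all large $n$, with probability at least $1-C/n$,*
$$\mathcal R(\tilde f^\lambda)-\mathcal R^*\le C\,n^{-\beta/(\beta+\rho)}(\log n)^{16d+17}.$$

Both exponents of $n$ are optimal. In the next theorem, predictors may use the unrounded input. Part (i) is classical and is included for completeness.

**Theorem 4.** *Let $\rho\in\{1,\dots,d-1\}$ and $R\ge R_0(d,\beta)$. There is a marginal $P_x$, uniform on $\mathcal X$ when $\rho=d-1$, for which the following bounds hold. The suprema are over noiseless distributions with this marginal that satisfy A.3 with $m=1$.*

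*(i) Every estimator $\hat f$ has $\sup_P\mathbb E\,\mathcal R(\hat f)\ge c\,n^{-\beta/(\beta+\rho)}$.*

*(ii) Let $V$ be a random linear space of functions with $\dim V\le2s$. It may depend on $P_x$ and on the unlabelled sample, but not on the labels. Then*
$$e(V):=\sup_P\ \mathbb E\inf_{f\in V}\mathcal R(f)\ge c\,s^{-\beta/\rho}.$$

*(iii) Let $\rho=d-1$. If $V$ is a tensor product of $d$ univariate spaces of dimension at most $s^{1/d}$, then $e(V)\ge c\,s^{-\beta/d}$.*

*(iv) Let $\rho=d-1$, and let $p(v)\asymp(1+\|v\|)^{-2r}$ on $\mathbb Z^d$ with $r>d/2$. If $V$ is spanned by leverage weighted RFFs with any $\lambda\le1$ and $s\ge d(\lambda)$, then $e(V)\ge c\,s^{-\beta/(d-d/(2r))}$.*

#### 3.3.1 Comparison with Existing Results

| Features | Number of features | Source |
|---|---|---|
| Plain RFF under A.1 | $n^{(d-1)/(\beta+d-1)}$ suffice | Corollary 1 |
| Any label-independent map | $n^{(d-1)/(\beta+d-1)}$ are necessary | Theorem 4(ii) |
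| Leverage weighted RFF, periodic Sobolev kernel of order $r$ | $n^{(d-d/(2r))/(\beta+d-1)}$ are necessary | Theorem 4(iv) |
| Lowest frequencies, polynomials, uniform splines | $n^{d/(\beta+d-1)}$ are necessary | Theorem 4(iii) |

*Table 1: Features needed for the minimax rate $n^{-\beta/(\beta+d-1)}$, up to logarithms.*

Since $r>d/2$, the third row is polynomially larger than the first. For a $C^3$ curve in the plane, plain RFF reaches the rate $n^{-3/4}$ with about $n^{1/4}$ features, whereas the lowest frequencies need $n^{1/2}$.

The fast rates of Sun et al. (2018) require optimized features. They also require either a Bayes classifier in the kernel's Hilbert space or classes at positive distance. Li et al. (2021) and Li (2021) assume that the surrogate risk has a minimizer in that space. Corollary 1 allows the classes to touch and $\mathbb E[y\mid x]$ to be discontinuous. In regression, the counts of Rudi and Rosasco (2017) and Wang (2026) are at least of order $d(\lambda)$.

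Rates for regular boundaries are known for dyadic trees (Scott and Nowak, 2006) and trained deep networks (Kim et al., 2021; Hu et al., 2022). To our knowledge, the minimax rate had not been obtained for a linear classifier on random features.

## 4 Conclusion

In fixed dimension, choosing Fourier features at random costs a classifier only logarithmic factors compared with fitting kernel centres or a dyadic tree to the data. This determines the trade-off between features and accuracy for piecewise smooth boundaries.

The results have limitations. The logarithmic factors are large and we have not optimized them. The frequencies must come from a heavy-tailed distribution. The regularization is quasi-polynomially small, so the estimator is essentially a hard-margin classifier. With noisy labels we use a non-convex loss and do not claim an efficient minimization algorithm. A natural next question is how many features are needed when the coefficients must stay polynomially bounded.

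## References

- Bach, F. (2017). On the equivalence between kernel quadrature rules and random feature expansions. *JMLR* 18.
- Balcan, M.-F., Blum, A., Vempala, S. (2006). Kernels as features: on kernels, margins, and low-dimensional mappings. *Machine Learning* 65.
- Beigel, R., Reingold, N., Spielman, D. (1995). PP is closed under intersection. *JCSS* 50.
- Boucheron, S., Bousquet, O., Lugosi, G. (2005). Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.* 9.
- Candès, E., Tao, T. (2005). Decoding by linear programming. *IEEE Trans. Inf. Theory* 51.
- DeVore, R., Yu, X.-M. (1986). Multivariate rational approximation. *Trans. AMS* 293.
- Forster, J. (2002). A linear lower bound on the unbounded error probabilistic communication complexity. *JCSS* 65.
- Foucart, S., Rauhut, H. (2013). *A Mathematical Introduction to Compressive Sensing.* Birkhäuser.
- Greengard, L., Rokhlin, V. (1987). A fast algorithm for particle simulations. *J. Comput. Phys.* 73.
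- Gross, D. (2011). Recovering low-rank matrices from few coefficients in any basis. *IEEE Trans. Inf. Theory* 57.
- Hu, T., Liu, R., Shang, Z., Cheng, G. (2022). Minimax optimal deep neural network classifiers under smooth decision boundary. arXiv:2207.01602.
- Kim, Y., Ohn, I., Kim, D. (2021). Fast convergence rates of deep neural networks for classification. *Neural Networks* 138.
- Korostelev, A., Tsybakov, A. (1993). *Minimax Theory of Image Reconstruction.* Springer.
- Krahmer, F., Ward, R. (2014). Stable and robust sampling strategies for compressive imaging. *IEEE Trans. Image Process.* 23.
- Li, Z. (2021). Sharp analysis of random Fourier features in classification. arXiv:2109.10623.
- Li, Z., Ton, J.-F., Oglic, D., Sejdinovic, D. (2021). Towards a unified analysis of random Fourier features. *JMLR* 22.
- Mammen, E., Tsybakov, A. (1999). Smooth discrimination analysis. *Ann. Statist.* 27.
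- Ming, P., Yu, H. (2026). Spectral convergence of random feature method in multiple dimensions. arXiv:2609.03401.
- Newman, D. J. (1964). Rational approximation to $|x|$. *Michigan Math. J.* 11.
- Rahimi, A., Recht, B. (2007). Random features for large-scale kernel machines. *NeurIPS*.
- Rahimi, A., Recht, B. (2008). Weighted sums of random kitchen sinks. *NeurIPS*.
- Rudelson, M., Vershynin, R. (2008). On sparse reconstruction from Fourier and Gaussian measurements. *CPAM* 61.
- Rudi, A., Rosasco, L. (2017). Generalization properties of learning with random features. *NeurIPS*.
- Scott, C., Nowak, R. (2006). Minimax-optimal classification with dyadic decision trees. *IEEE Trans. Inf. Theory* 52.
- Sun, Y., Gilbert, A., Tewari, A. (2018). But how does it work in theory? Linear SVM with random features. *NeurIPS*.
- Vapnik, V. (1995). *The Nature of Statistical Learning Theory.* Springer.
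- Wang, C. (2026). On the optimality of random features under general conditions: misspecified cases and robust learning. arXiv:2610.18333.
- Yang, T., Li, Y.-F., Mahdavi, M., Jin, R., Zhou, Z.-H. (2012). Nyström method vs random Fourier features: a theoretical and empirical comparison. *NeurIPS*.

## Appendix A: Notation & Definitions

We assume throughout that $\ell\ge\ell_0(d)$ for a large constant $\ell_0(d)$. Replacing $\ell$ by $\max\{\ell,\ell_0\}$ only changes the constants in the theorems. We write $\operatorname{sinc}t=(\sin t)/t$. For a set $Z$, we write $Z^a$ for its closed $a$-neighbourhood in the maximum norm.

**Band-limited functions.** Let $\mathcal B_\Omega$ be the space of bounded continuous real functions on $\mathbb R^d$ whose Fourier transform is supported in $[-\Omega,\Omega]^d$. Bandwidths add under multiplication, and multiplying by a polynomial does not enlarge the spectrum.

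Let $\Lambda_M=(\pi/M)\mathbb Z^d$, and let $u\in\mathcal B_\Omega$ be integrable with $\Omega<M$. Then $u$ is summable on $\Lambda_M$. Poisson summation and the Shannon sampling formula give
$$\sum_{z\in\Lambda_M}u(z)e^{-iv^\top z}=\Big(\frac M\pi\Big)^d\int u(x)e^{-iv^\top x}dx\quad(\|v\|_\infty\le M),\qquad\|u\|_\infty\le\|u\|_{\ell_2(\Lambda_M)}. \tag{4}$$

**Cutoffs.** Let $T\ge3$ be an integer, and let $\varphi_h$ be the probability density proportional to $\prod_i\operatorname{sinc}^{2T}(2x_i/h)$. Since
$$\frac{\int_{|t|>2}\operatorname{sinc}^{2T}t\,dt}{\int_{\mathbb R}\operatorname{sinc}^{2T}t\,dt}\le\frac{2}{2T-1}(2\sin1)^{-2T}\le2^{-T},$$
its mass outside $[-h,h]^d$ is at most $d2^{-T}$. For bounded $Z$, put $\chi_{Z,h}=\mathbf 1_{Z^h}*\varphi_h$. This function is integrable, lies in $\mathcal B_{4T/h}$, takes values in $[0,1]$, and satisfies
$$\chi_{Z,h}\ge1-d2^{-T}\ \text{ on }Z,\qquad\chi_{Z,h}\le d2^{-T}\ \text{ outside }Z^{2h}. \tag{5}$$

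**Newman's polynomial.** Let $\nu_D(u)=\prod_{i=0}^D(u+2^{-i})/2$. Then $|\nu_D|\le1$ on $[-1,1]$. For $2^{-D}\le u\le1$,
$$\nu_D(u)\ge2^{-(D+1)(D+2)/2},\qquad|\nu_D(-u)|\le\nu_D(u)/3. \tag{6}$$
For the second bound, every ratio $|u-2^{-i}|/(u+2^{-i})$ is at most $1$, and a ratio with $2^{-i}\le u\le2^{1-i}$ is at most $1/3$.

**Definition 1.** A family of $s_0$ frequencies in $[-M,M]^d$ is *$(M,K)$-isometric* if $\kappa(x)=s_0^{-1}\sum_i\cos v_i^\top x$ satisfies
$$\big\|\big(\kappa(z-z')\big)_{z,z'\in I}-\mathrm{Id}\big\|\le\tfrac14$$
for every $I\subseteq\Lambda_M\cap[-2,3]^d$ with $|I|\le K$.

## Appendix B: Local Approximation by Random Fourier Features

**Lemma 1.** *Assume A.1, and let $M\ge3$ and $K\ge1$ be integers. If $s\ge CK\log^6M\,\log(e/\delta)$, then with probability at least $1-\delta$ the sampled frequencies contain an $(M,K)$-isometric subfamily.*

*Proof.* Let $\mu$ be the uniform distribution on $\mathcal V\cap[-M,M)^d$. The functions $v\mapsto e^{iv^\top z}$, for $z\in\Lambda_M\cap[-2,3]^d$, are orthonormal in $L_2(\mu)$. When $\mathcal V=\mathbb Z^d$, this uses $5<2\pi$. There are at most $(2M)^d$ of them. By Lemma 5 in Appendix H, after taking real parts, $s_0=\lceil CK\log^4M\rceil$ independent draws from $\mu$ are $(M,K)$-isometric with probability at least $1/2$.

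By A.1, $p$ is a mixture that gives $\mu$ weight at least $c/\log^2M$. A block of $Cs_0\log^2M$ draws from $p$ therefore contains $s_0$ draws from this component with probability at least $1/2$. Each block succeeds with probability at least $1/4$, so $\lceil4\log(e/\delta)\rceil$ independent blocks suffice. ∎

**Lemma 2.** *Let $h=2^{-j}\le1$, and let $Z\subseteq[0,1]^d$ be a union of at most $N'$ cubes of side $h$. Put $M=16T^2/h$ and $K=N'(32T^2)^d$. Suppose that $2^T\ge32dK^2$ and that the frequencies contain an $(M,K)$-isometric subfamily. Then for every $u\in\mathcal B_{8T/h}$ with $|u|\le1$ there is $F\in\tilde{\mathcal H}$ such that*
$$\|F\|_\infty\le2K,\qquad\|F\|_*\le2K,\qquad|F-u|\le11dK2^{-T}\ \text{ on }Z.$$

*Proof.* Write $\Lambda=\Lambda_M$, $\chi=\chi_{Z,h}$ and $I=\Lambda\cap Z^{2h}$. Then $I\subseteq[-2,3]^d$ and $|I|\le N'(5hM/\pi+1)^d\le K$. By (4) with $v=0$, and then by (5),
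$$\sum_\Lambda\chi^2\le\sum_\Lambda\chi=(M/\pi)^d\operatorname{vol}(Z^h)\le K,\qquad\sum_{\Lambda\setminus I}\chi^2\le d2^{-T}K .$$

Let $\kappa$ belong to the isometric subfamily. Define a matrix on $\ell_2(\Lambda)$ by
$$E_{zz'}=\chi(z)\big(\mathbf 1_{z=z'}-\kappa(z-z')\big)\chi(z').$$
Its $I\times I$ block has norm at most $1/4$. Since $|E_{zz'}|\le\chi(z)\chi(z')$, the squares of the remaining entries sum to at most $2d2^{-T}K^2\le1/16$. Hence $\|E\|\le1/2$.

For a function $r$ that is summable on $\Lambda$, put
$$Sr(x)=\sum_{z\in\Lambda}r(z)\kappa(x-z)=\frac1{s_0}\sum_i\operatorname{Re}\Big(e^{iv_i^\top x}\sum_{z\in\Lambda}r(z)e^{-iv_i^\top z}\Big).$$
Then $Sr\in\tilde{\mathcal H}$, and both $\|Sr\|_\infty$ and $\|Sr\|_*$ are at most $\|r\|_{\ell_1(\Lambda)}$. If $r\in\mathcal B_\Omega$ is integrable and $\Omega<M$, then (4) shows that frequencies outside $[-\Omega,\Omega]^d$ receive coefficient zero. Thus $Sr\in\mathcal B_\Omega$.

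Define
$$r_0=\chi^2u,\qquad r_{t+1}=\chi^2(r_t-Sr_t),\qquad F=\sum_{t<T}Sr_t .$$
By induction, for $t\le T$ the function $r_t$ is integrable and has bandwidth at most $8(t+2)T/h<M$. On $\Lambda$ we have $r_t=\chi\cdot E^t(\chi u)$. Cauchy–Schwarz gives $\|r_t\|_{\ell_1(\Lambda)}\le2^{-t}K$. Together with (4), this bounds each of $\|r_t\|_\infty$, $\|Sr_t\|_\infty$ and $\|Sr_t\|_*$ by $2^{-t}K$. The norm bounds on $F$ follow.

Summing the recursion gives
$$u-F=r_T+(1-\chi^2)\Big(u+\sum_{t<T}(r_t-Sr_t)\Big).$$
On $Z$, the right side has absolute value at most $2^{-T}K+2d2^{-T}(1+4K)\le11dK2^{-T}$. ∎

## Appendix C: Quotients on a Uniform Grid

**Lemma 3.** *Let $j\le J\le\ell$. Suppose that $g:\mathcal X\to[-1,1]$ is a polynomial of degree at most $\ell$ in each variable on every dyadic cube of depth $j$. Then there are $a,b\in\mathcal B_{160\ell^22^j}$, with $|a|\le1$ and $0\le b\le1$ on $\mathbb R^d$, such that on $\mathcal X_J$,*
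$$b\ge2^{-61d\ell^3},\qquad|a-gb|\le2^{-\ell}b/8 .$$

*Proof.* Put $\omega(t)=\operatorname{sinc}(t-\frac12)\,\nu_{2\ell}(\sin\pi t)$. Its bandwidth is at most $1+\pi(2\ell+1)\le8\ell$.

Let $t\in[4^{-\ell},1-4^{-\ell}]$. Then $\sin\pi t\ge4^{-\ell}$ and $\operatorname{sinc}(t-\frac12)\ge0.95$. We claim that
$$\omega(t)\ge2^{-3\ell^2},\qquad|\omega(t-k)|\le(1+|k|)^{-1/4}\omega(t)\quad(k\in\mathbb Z). \tag{7}$$
The first bound follows from (6). For $k=\pm1$, the sinc factor does not increase and the sine changes sign, so the ratio is at most $1/3$ by (6). For $|k|\ge2$, the Newman factor does not increase in absolute value, so the ratio is at most $1/(0.95(|k|-\frac12))\le(1+|k|)^{-1/4}$.

For $t\in\mathbb R^d$ and $k\in\mathbb Z^d$, put $W(t)=\prod_i\omega(t_i)^{20\ell}$ and $\langle k\rangle=\prod_i(1+|k_i|)$. Then $W\ge0$ and $W\in\mathcal B_{160\ell^2}$. For $t\in[4^{-\ell},1-4^{-\ell}]^d$, (7) gives
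$$W(t)\ge2^{-60d\ell^3},\qquad W(t-k)\le\langle k\rangle^{-5\ell}W(t). \tag{8}$$

We need three more estimates. Let $t\in[0,1]^d$, and let $q$ have degree at most $\ell$ in each variable with $|q|\le1$ on $[0,1]^d$. Then
$$W(t-k)\le2^{5d\ell}\langle k\rangle^{-5\ell},\qquad|q(t-k)|\le\langle k\rangle^{3\ell},\qquad\sum_{k\ne0}\langle k\rangle^{-2\ell}\le\frac{2^{-\ell}}{16}. \tag{9}$$
The first uses $|\omega|\le1$ when $|k_i|\le1$ and the decay of sinc otherwise. The second is Chebyshev's growth bound, which costs a factor $(4|k_i|+2)^\ell\le(1+|k_i|)^{3\ell}$ for each $k_i\ne0$. The third holds because the sum is at most $C4^{-\ell}$.

For $k\in\{0,\dots,2^j-1\}^d$, let $q_k$ be the polynomial with $g(x)=q_k(2^jx-k)$ on the cube indexed by $k$. Define
$$a(x)=2^{-5d\ell-1}\sum_k(Wq_k)(2^jx-k),\qquad b(x)=2^{-5d\ell-1}\sum_kW(2^jx-k).$$
These functions have the stated bandwidth, and (9) bounds them by $1$ everywhere.

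If $x\in\mathcal X_J$ lies in the cube indexed by $k_0$, then $2^jx-k_0\in[4^{-\ell},1-4^{-\ell}]^d$. The term $k=k_0$ gives the lower bound on $b$. That term cancels in $a-gb$, so (8) and (9) give
$$|a-gb|\le2b\sum_{k\ne0}\langle k\rangle^{-2\ell}\le2^{-\ell}b/8 .\qquad∎$$

## Appendix D: Proof of Theorem 1

We treat trees first.

**Proposition 1.** *Assume A.1 and $\ell\ge J$. If $s\ge CN\ell^{8d+6}\log(\ell/\delta)$, then with probability at least $1-\delta$ the conclusion of Theorem 1 holds for all $g\in\mathcal G(N,\ell)$.*

*Proof.* We may assume $N\le2^{d\ell}$. Set
$$T=100d\ell^4,\quad K=N(320T^2)^d,\quad\tau=2^{-62d\ell^3},\quad\xi=11dK2^{-T},\quad h_j=2^{-j}.$$
Since $\ell\ge\ell_0$, we have $K\le4^{d\ell}$, and therefore
$$2^T\ge32dK^2,\qquad4K\tau\le\tfrac1{32}\,2^{-\ell}\,2^{-61d\ell^3},\qquad\xi\le K\tau^{\ell+1}. \tag{10}$$
By Lemma 1 and a union bound, with probability at least $1-\delta$ there is a $(16T^2/h_j,K)$-isometric subfamily for every $0\le j\le J$. This event does not depend on $g$, and the rest of the proof is deterministic.

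*Construction.* Fix $g\in\mathcal G(N,\ell)$. Let $U_j$ be the union of the dyadic cubes of depth $j$ that are not contained in a cell of $g$. Each such cube contains a cell, so there are at most $N$ of them. Also $U_J=\emptyset$.

Apply Lemma 3 at depth $j$ to $g\mathbf 1_{\mathcal X\setminus U_j}$, and call the resulting functions $a_j,b_j$. Put
$$\zeta_j=1-\chi_{U_j,h_j},\qquad Z_0=[0,1]^d,\qquad Z_j=U_{j-1}^{2h_{j-1}}\cap[0,1]^d\quad(j\ge1).$$
Each $Z_j$ is a union of at most $10^dN$ cubes of side $h_j$. The functions $\zeta_ja_j$ and $\zeta_jb_j$ lie in $\mathcal B_{8T/h_j}$ and are bounded by $1$. Lemma 2 gives $A_j,B_j\in\tilde{\mathcal H}$, with both norms at most $2K$, such that
$$|A_j-\zeta_ja_j|\le\xi,\qquad|B_j-\zeta_jb_j|\le\xi\qquad\text{on }Z_j .$$
Define
$$A=\sum_{j=0}^J\tau^jA_j,\qquad B=\sum_{j=0}^J\tau^jB_j .$$

*Verification.* Fix $x\in\mathcal X_J$, and evaluate all functions at $x$. Let $j_*$ be the least $j$ with $x\notin U_j^{2h_j}$. Then $x\in Z_j$ for all $j\le j_*$, and $\zeta_{j_*}\ge1/2$ by (5). Put
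$$\bar A=\sum_{j\le j_*}\tau^j\zeta_ja_j,\qquad\bar B=\sum_{j\le j_*}\tau^j\zeta_jb_j,\qquad\eta=2^{-\ell}\bar B/16 .$$
All terms of $\bar B$ are nonnegative, so $\bar B\ge\tau^{j_*}2^{-61d\ell^3}/2$. By (10), $\eta\ge4K\tau^{j_*+1}\ge4\xi$.

We use the local error bound for $j\le j_*$ and the supremum bound for $j>j_*$. This gives
$$|A-\bar A|,\ |B-\bar B|\le2\xi+4K\tau^{j_*+1}\le2\eta .$$
If $x\notin U_j$, then $|a_j-gb_j|\le2^{-\ell}b_j/8$ by Lemma 3. If $x\in U_j$, then $\zeta_j|a_j-gb_j|\le2d2^{-T}$ by (5). Summing over $j\le j_*$,
$$|\bar A-g\bar B|\le2\eta+4d2^{-T}\le3\eta .$$
Consequently $|A-gB|\le7\eta$ and $B\ge\bar B/2\ge\tau^{\ell+1}$. Hence $|A/B-g|\le14\eta/\bar B<2^{-\ell}$.

Finally, multiply $A$ and $B$ by $\tau^{-\ell-1}$. Then $B\ge1$ on $\mathcal X_J$, and both coefficient norms are at most $4K\tau^{-\ell-1}\le2^{C\ell^4}$. ∎

**Lemma 4.** *For every $g\in\mathcal F(N,\ell)$ there is $g'\in\mathcal G(CNJ,2\ell)$ with $|g-g'|\le2^{-\ell}/4$ on $\mathcal X_J$.*

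*Proof.* Only $g\in\mathcal K(N)$ needs an argument. Call a dyadic cube with side $h$ and centre $x_0$ *near* if $\|x_0-z_k\|\le3\sqrt d\,h$ for some $k$. There are at most $CN$ near cubes at each depth. Starting from $\mathcal X$, split every near cube of depth less than $J$. This produces at most $CNJ$ cells.

A near cell has depth $J$, so its only point in $\mathcal X_J$ is its centre $x_0$. On such a cell let $g'=g(x_0)$.

Now take a cell that is not near. For $w\in\mathbb C^d$ with all $|w_i|\le h$, and for every $k$,
$$\operatorname{Re}\sum_i\big((x_0-z_k)_i+w_i\big)^2\ge(2\sqrt d\,h)^2-dh^2>0 .$$
Each $\psi_k$ is holomorphic and bounded by $1$ on the right half-plane. So $g(x_0+w)$ is holomorphic and bounded by $1$ on this polydisc. On the cell, $|w_i|\le h/2$. By Cauchy's estimates, truncating the Taylor series at degree $2\ell$ in each variable causes an error of at most $d2^d4^{-\ell}\le2^{-\ell}/8$. Let $g'$ be this truncation divided by $1+2^{-\ell}/8$. ∎

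*Proof of Theorem 1.* Apply Proposition 1 with parameters $(CNJ,2\ell)$. Condition (3) allows this because $J\le\ell$. By Lemma 4, the total error is at most $2^{-\ell}/4+4^{-\ell}\le2^{-\ell}$. ∎

## Appendix E: Proofs of Theorems 2 and 3

We may assume $\gamma_n\le1$ when bounding risks. Conditionally on the frequencies, the signs of $\tilde{\mathcal H}$ produce at most $(2n+1)^{2s}$ patterns on any $2n$ points. Lemma 6 therefore applies with $\gamma\le C\gamma_n$ to each class of events below.

*Proof of Theorem 2.* Work on the event of Proposition 1 with parameters $(CNJ,2\ell)$. Take $g'$ from Lemma 4. For each training point at which $g$ makes a margin error, refine the partition until the depth-$J$ cube of that point is a cell. Redefine $g'$ on that cell to equal the point's label. Each such step adds at most $2^dJ$ cells, and the hypothesis on labels rules out conflicts.

The modified function lies in $\mathcal G(CNJ,2\ell)$, and $y_ig'(\bar x_i)\ge\frac74\,2^{-\ell}$ for all $i$. Its numerator $A$ therefore satisfies $y_iA(\bar x_i)\ge2^{-\ell}$.

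The function $f=(\ell+2)2^\ell A$ has hinge loss zero and logistic loss at most $1/(2n)$ at each training point. Also $\lambda\|f\|_*^2<1/(2n)$ by the choice of $\lambda$. The minimum in (1) is thus less than $1/n$. A misclassified point would contribute at least $1/n$, so $\tilde f^\lambda$ makes no training error. Lemma 6, applied to the error events, gives $\mathcal R(\tilde f^\lambda)\le C\gamma_n$. ∎

Replacing $\delta$ by $\delta/n$ in the last step covers all separators built from the first $s'$ frequencies, for all $s'\le n$ at once. This justifies the stopping rule stated after Theorem 2.

*Proof of Theorem 3.* Fix $g\in\mathcal F(N,\ell)$ within $1/n$ of the infimum. Define the indicators
$$H_0=\mathbf 1\{yg(\bar x)\le2^{1-\ell}\},\qquad H_f=\mathbf 1\{y\ne\operatorname{sign}f(\bar x)\},\qquad H^*=\mathbf 1\{y\ne c^*(x)\}.$$
Let $A$ be the numerator from Theorem 1, and let $\mathbb E_n$ denote the empirical mean. The ramp loss of $2^\ell A$ is at most $H_0$, and its penalty is less than $1/n$. The ramp loss of any $f$ is at least $H_f$. Since empirical means of indicators are multiples of $1/n$,
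$$\mathbb E_nH_{\tilde f^\lambda}\le\mathbb E_nH_0. \tag{11}$$

For $H=H_f$ or $H=H_0$, put $e_H=\mathbb E(H-H^*)\in[0,1]$. By A.2, $\mathbb E|H_f-H^*|\le Ge_{H_f}^\theta$. Since $H_0\ge H_g$, we also have
$$\mathbb E|H_0-H^*|\le Ge_{H_g}^\theta+\mathbb E(H_0-H_g)\le(G+1)e_{H_0}^\theta .$$
Apply Lemma 6 to the events $\{H>H^*\}$ and $\{H<H^*\}$, and then use Young's inequality. Uniformly over $H_0$ and all $H_f$ with $f\in\tilde{\mathcal H}$,
$$|\mathbb E_n(H-H^*)-e_H|\le C\big(\sqrt{e_H^\theta\gamma_n}+\gamma_n\big)\le\tfrac12e_H+C\gamma_n^{1/(2-\theta)} .$$
Combining this with (11) proves the theorem. ∎

## Appendix F: Proof of Corollary 1

Let $j=\lceil(\log_2n)/(\beta+\rho)\rceil\le J$. Starting from $\mathcal X$, split every cube of depth less than $j$ that has positive mass and contains a zero of some $f_k$. By A.3, this gives at most $C2^{\rho j}\le Cn^{\rho/(\beta+\rho)}$ cells.

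Put $g=0$ on cells of mass zero. On the other cells without zeros, $c^*$ is constant, and we put $g=c^*$.

Each remaining cell has depth $j$. Let $q_k$ be the Taylor polynomial of $f_k$ of degree $\lceil\beta\rceil-1$ at its centre. For large $n$ and all $x$ in the cell,
$$|q_k(\bar x)-f_k(x)|\le C(2^{-\beta j}+2^{-J})\le\varepsilon:=C'n^{-\beta/(\beta+\rho)} .$$
Choose a constant $C_1$ such that $u_k=q_k/C_1$ is bounded by $1$ on the cell. There, define
$$g=2^{-m}\sum_{\sigma\in\{\pm1\}^m}\Gamma(\sigma)\prod_{k=1}^m\nu_J(\sigma_ku_k)^{2m}.$$
This polynomial has degree at most $CJ$ and is bounded by $1$ on the cell.

Suppose $|f_k(x)|\ge2\varepsilon$ for all $k$. Then $u_k(\bar x)$ has the sign of $f_k(x)$, and $|u_k(\bar x)|\ge\varepsilon/C_1\ge2^{-J}$. By (6), the product with the correct $\sigma$ is at least $2^{-CJ^2}$, and every other product is at most $9^{-m}$ times as large. Hence $c^*(x)g(\bar x)\ge2^{-CJ^2}$.

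Take $\ell=\lceil CJ^2\rceil$ and $N=\lceil Cn^{\rho/(\beta+\rho)}\rceil$ with $C$ large. Then $g\in\mathcal G(N,\ell)$ and
$$\mathcal R_\ell(g)-\mathcal R^*\le P_x\big(\min_k|f_k|<2\varepsilon\big)\le2mR\varepsilon .$$
For large $n$, the stated $s$ and $\lambda$ meet the conditions of Section 3.2 with $\delta=1/n$. Case (b) now follows from Theorem 3.

In case (a), the number of margin errors on the sample is binomial with mean at most $2mR\varepsilon n\le N/2$. By Chernoff's bound it exceeds $N$ with probability at most $1/n$. If two training points with different labels share a depth-$J$ cube, then that cube contains a zero of some $f_k$, so $|f_k(x_i)|\le C2^{-J}$ for some $i$. This has probability at most $Cn2^{-J}\le C/n$. Theorem 2 completes the proof. ∎

## Appendix G: Proof of Theorem 4

Write $x=(x',x'',x_d)$ with $x'\in\mathbb R^\rho$, and let $P_x$ be uniform on $\{x\in\mathcal X:x''=0\}$. Fix a smooth $\psi:\mathbb R^\rho\to[0,\frac14]$ that is supported in $(0,1)^\rho$ and equals $\frac14$ on $[\frac14,\frac34]^\rho$.

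Let $1/h$ be a positive integer, let $K=h^{-\rho}$, and let $t$ range over $\{0,h,\dots,1-h\}^\rho$. For a uniformly random $\sigma\in\{\pm1\}^K$, label $x$ by the sign of
$$f_\sigma(x)=\tfrac12-x_d+h^\beta\sum_t\sigma_t\,\psi\big((x'-t)/h\big).$$
These functions have uniformly bounded $C^\beta$ norms, their zero sets are uniformly Lipschitz graphs, and $P_x(|f_\sigma|\le u)\le2u$. So A.3 holds. Let
$$S=[\tfrac h4,\tfrac{3h}4]^\rho\times\{0\}\times\big(\tfrac12-\tfrac{h^\beta}4,\ \tfrac12+\tfrac{h^\beta}4\big).$$
The translates $S+t$ in the $x'$ direction are disjoint, the label on $S+t$ is $\sigma_t$, and $K\,P_x(S)=2^{-\rho-1}h^\beta$.

*Part (i).* Take $1/h=\lceil n^{1/(\beta+\rho)}\rceil$. The bit $\sigma_t$ affects labels only on a set of mass at most $h^{\rho+\beta}/2\le1/(2n)$. With probability at least $1/2$, this set contains no training point. In that case any estimator errs on half of $S+t$ on average over $\sigma_t$. The average risk is therefore at least $K\,P_x(S)/4$.

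*A bound for linear spaces.* Let $\Pi(V)$ be the largest dimension of the restriction of $V$ to a hyperplane $\{x_d=\text{const}\}$. We claim that, for $D\ge1$,
$$\mathbb E\,\Pi(V)\le D\quad\Longrightarrow\quad e(V)\ge cD^{-\beta/\rho}. \tag{12}$$
Take $1/h=\lceil(200D)^{1/\rho}\rceil$. The space $V$ is independent of $\sigma$, and Markov's inequality gives $\Pi(V)\le K/100$ with probability at least $1/2$.

Fix such a $V$ and a point $z\in S$. The points $z+t$ lie in one hyperplane. By Sauer's lemma, the vectors $(\operatorname{sign}f(z+t))_t$ with $f\in V$ take at most $(100e)^{K/100}$ values. By Hoeffding's inequality, $\sigma$ is within Hamming distance $K/4$ of one of them with probability at most $(100e)^{K/100}e^{-K/8}\le1/2$.

The expected distance from $\sigma$ to the nearest such vector is thus at least $K/8$. Integrating over $z\in S$ gives $\mathbb E_\sigma\inf_{f\in V}\mathcal R(f)\ge K\,P_x(S)/8$. This proves (12).

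*Parts (ii) and (iii).* Apply (12) with $D=2s$ and $D=s^{(d-1)/d}$ respectively.

*Part (iv).* On the cube, the Hilbert space of this kernel is the Sobolev space $H^r$ with an equivalent norm. By Weyl's law, the eigenvalues of $L$ are of order $i^{-2r/d}$, so $d(\lambda)\ge c\lambda^{-d/(2r)}$. Hence (2) and $s\ge d(\lambda)$ give $q^*(v)\le Cs^{2r/d-1}p(v)$.

Let $M\ge1$. On a hyperplane $\{x_d=\text{const}\}$, all integer frequencies with $\|v\|_\infty\le M$ together span a space of dimension at most $CM^{d-1}$. The expected number of sampled frequencies with $\|v\|_\infty>M$ is at most $Cs^{2r/d}M^{d-2r}$, and each adds at most $2$ to the dimension. Choosing $M=s^{2r/(d(2r-1))}$ gives $\mathbb E\,\Pi(V)\le CM^{d-1}$. By (12), $e(V)\ge cM^{-\beta}$, which is the stated bound. ∎

## Appendix H: Restricted Isometries and Relative Deviations

We use the following two published results.

**Lemma 5** (Rudelson and Vershynin, 2008; Foucart and Rauhut, 2013, Theorem 12.31). *Let $u_1,\dots,u_D$, $D\ge3$, be orthonormal in $L_2(\mu)$ for a probability measure $\mu$, with $|u_k|\le1$. Draw $v_1,\dots,v_{s_0}$ independently from $\mu$, and let $\Phi_{ik}=u_k(v_i)/\sqrt{s_0}$. There is a universal constant $C$ such that, if $s_0\ge CK\log^4D$, then with probability at least $1/2$ we have $\|\Phi_I^*\Phi_I-\mathrm{Id}\|\le1/4$ for every set $I$ of at most $K$ columns.*

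**Lemma 6** (Vapnik and Chervonenkis; see Boucheron et al., 2005, Theorem 5.1). *Let $\mathcal S$ be a class of events that induces at most $\Delta$ subsets on any $2n$ points, and put $\gamma=\log(8\Delta/\delta)/n$. Let $P_n$ be the empirical measure of $n$ independent draws from $P$. With probability at least $1-\delta$, every $S\in\mathcal S$ satisfies*
$$|P_n(S)-P(S)|\le C\big(\sqrt{P(S)\gamma}+\gamma\big),$$
*where $C$ is a universal constant.*
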